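# Uniform convergence and stability bounds for vector extrapolation methods with possibly defective iteration matrices whose distinct eigenvalues have distinct moduli

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sidi and Bridger analyzed four vector extrapolation methods (MPE, RRE, MMPE, TEA), and the associated extensions of the power method, as the number $n$ of preliminary iterations tends to infinity. How large $n$ must be depends on the initial vector, the Jordan basis and the eigenvalue gaps. We prove bounds on the *number* of unsuccessful $n$ in which the initial vector and the Jordan basis do not appear.

Let the iteration matrix be nonsingular of order $N$, and let logarithms of its eigenvalues satisfy $|\mu_i-\mu_j|\le L|\operatorname{Re}(\mu_i-\mu_j)|$. Positive eigenvalues give $L=1$, whatever their gaps. In exact arithmetic, for all but $C(NL)^{24}/\varepsilon$ values of $n$, the $k$ eigenvalue estimates of each method are within relative distance $\varepsilon$ of $k$ eigenvalues, not necessarily the dominant ones. MMPE and TEA require independent functionals, and RRE requires $\varepsilon$ to be smaller than the relative distance from $1$ to the spectrum. When $1$ is not an eigenvalue, similar bounds hold for stability and for the residuals of MPE and RRE. The order $1/\varepsilon$ is sharp, and no polynomial bound holds for general subspace iteration. One random complex shift gives any matrix a polynomially bounded $L$ with high probability.

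## 1. Introduction

Let $A$ be a complex square matrix, let $y_0\ne0$, and put $y_m=A^my_0$. We restrict $A$ to the span of the $y_m$ and denote the dimension of this space by $N$. We assume that $A$ is nonsingular there, which can be arranged by discarding some initial terms. Its eigenvalues $\lambda_1,\dots,\lambda_N$ are repeated according to multiplicity, and its Jordan blocks may have any size. The inner product $(\cdot,\cdot)$ is arbitrary.

For $n\ge0$ and $1\le k\le N$, each of the following methods determines a monic polynomial $P=P^{(n,k)}$ of degree $k$ from $k$ equations, indexed by $i=1,\dots,k$.

(1) Modified Minimal Polynomial Extrapolation (MMPE) [19]: $Q_i(P(A)y_n)=0$, where the $Q_i$ are linear functionals.

(2) The Topological Epsilon Algorithm (TEA) [3]: the same equations, with $Q_i=QA^{i-1}$ for one functional $Q$.

(3) Minimal Polynomial Extrapolation (MPE) [4]: $(y_{n+i-1},P(A)y_n)=0$.

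(4) Reduced Rank Extrapolation (RRE) [6,9]: $(y_{n+i}-y_{n+i-1},P(A)y_n)=0$.

We say that $P^{(n,k)}$ exists if the solution is unique. For MMPE and TEA we consider only those $k$ for which $Q_1,\dots,Q_k$ are linearly independent on the span of the $y_m$. For other $k$ the polynomial never exists.

These polynomials have two uses. First, their zeros estimate eigenvalues of $A$. Second, suppose that $x_{m+1}=Ax_m+b$ and $y_m=x_{m+1}-x_m$. Then the fixed point is approximated by

$$s_{n,k}=\sum_{i=0}^k\gamma_i^{(n,k)}x_{n+i},\qquad \sum_{i=0}^k\gamma_i^{(n,k)}\lambda^i=\frac{P^{(n,k)}(\lambda)}{P^{(n,k)}(1)}. \tag{1.1}$$

With $r(x)=Ax+b-x$ we have $r(x_n)=y_n$ and $r(s_{n,k})=P(A)y_n/P(1)$.

Sidi and Bridger [18], extending [15,19] to defective matrices, considered orders $k$ at which the moduli of the eigenvalues have a gap. Under mild conditions they showed that, as $n\to\infty$, the zeros of $P^{(n,k)}$ tend to the $k$ dominant eigenvalues, $\sum_i|\gamma_i^{(n,k)}|$ stays bounded, and convergence is accelerated. Intermediate orders were studied by Sidi [16,17]. Parlett [12] settled the qualitative convergence of the closely related unshifted Hessenberg QR algorithm.

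These limit theorems do not say how often the methods fail before the limit takes over. This matters most for nearly defective matrices, where the constants blow up. Bounds free of gaps are known for positive definite matrices [8]. For nonnormal matrices, the quantitative results known to us involve a measure of nonnormality or concern backward errors; see [2] and [1, Section 3.5].

We show that, when distinct eigenvalues have distinct moduli, the number of failures is bounded by a polynomial in $N$ and in one spectral parameter $L$. The main difficulty is that the determinant of the equations for $P^{(n,k)}$ is an exponential polynomial in $n$ with up to $\binom Nk$ terms. Estimates of Turán–Nazarov type [11,21] are uniform in the coefficients but depend on the number of terms, so they lead to bounds exponential in $N$.

Section 2 contains a motivating example. The results are stated in Section 3, their limits are examined in Section 4, and they are proved in Section 5. Section 6 treats the QR algorithm, general spectra and Wronskians.

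## 2. Example: a nearly defective matrix

Let $N=2$ and $k=1$, and let $A$ have eigenvalues $\lambda$ and $\lambda e^{\gamma}$ with $\gamma\ge0$. Given an integer $m_0$, choose $Q$ so that

$$Q(y_m)=\lambda^m\,\frac{e^{\gamma(m-m_0)}-1}{\gamma}.$$

For $\gamma=0$ this means $(m-m_0)\lambda^m$, and $A$ is a Jordan block. The TEA estimate is

$$\frac{Q(y_{n+1})}{Q(y_n)}=\lambda\Big(1+\frac{e^\gamma-1}{1-e^{-\gamma(n-m_0)}}\Big).$$

It does not exist at $n=m_0$, which can be arbitrarily late. Its geometric convergence becomes visible only about $1/\gamma$ steps afterwards. Thus no statement of the form "for all $n\ge n_0$" can be uniform.

On the other hand, for every $\gamma$ the estimate is within relative distance $1/|n-m_0|$ of an eigenvalue, namely of $\lambda$ for $n<m_0$ and of $\lambda e^\gamma$ for $n>m_0$. At most $1+2/\varepsilon$ indices therefore fail to give accuracy $\varepsilon$. A uniform theory has to count exceptional indices, and it has to let the eigenvalues being approximated depend on $n$.

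## 3. Statement of convergence and stability results

Our hypothesis is that there are $L\ge1$ and numbers $\mu_i$ with $e^{\mu_i}=\lambda_i$ such that

$$|\mu_i-\mu_j|\le L\,|\operatorname{Re}(\mu_i-\mu_j)|\quad\text{for all } i,j. \tag{3.1}$$

Such an $L$ exists exactly when distinct eigenvalues have distinct moduli. If all eigenvalues are positive, then $L=1$. Put

$$M=C_0NL,\qquad \varepsilon_0=\min\Big\{1,\ \min_i\frac{|1-\lambda_i|}{|\lambda_i|}\Big\},$$

where $C_0$ is a sufficiently large absolute constant.

**Theorem 3.1.** *Assume (3.1), fix one of the four methods, and let $0<\varepsilon\le1$. For RRE assume also $\varepsilon<\varepsilon_0$. Then for all $n\ge0$, with at most $M^{24}/\varepsilon$ exceptions, there is a permutation $\pi$ of $1,\dots,N$ with the following property. For every $k$ admitted in Section 1, $P^{(n,k)}$ exists, and its zeros $\zeta_1,\dots,\zeta_k$ can be numbered so that*

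$$|\zeta_j-\lambda_{\pi(j)}|\le\varepsilon|\lambda_{\pi(j)}|,\qquad 1\le j\le k. \tag{3.2}$$

**Theorem 3.2.** *Let $x_{m+1}=Ax_m+b$ and $y_m=x_{m+1}-x_m$. Assume (3.1) and $\varepsilon_0>0$, fix one of the four methods, and let $0<\varepsilon\le1$. Then for all $n\ge0$, with at most $M^{25}/(\varepsilon\varepsilon_0)$ exceptions, there is a permutation $\pi$ such that, for every admitted $k$, $s_{n,k}$ exists and*

$$\sum_{i=0}^k|\gamma_i^{(n,k)}|\le2\prod_{j=1}^k\frac{1+|\lambda_{\pi(j)}|}{|1-\lambda_{\pi(j)}|}. \tag{3.3}$$

*For MPE and RRE, at the same indices,*

$$\|r(s_{n,k})\|\le\varepsilon^k\|r(x_n)\|. \tag{3.4}$$

Both theorems rest on a result about exponential polynomials. Let $D=d/dz$, and let $\mathcal E$ be the solution space of $\prod_{i=1}^N(D-\mu_i)f=0$. Write

$$W(f_1,\dots,f_k)(z)=\det\big(f_i(z+j-1)\big)_{i,j=1}^k .$$

We call an integer $n$ *$R$-regular* for an entire function $W$ if, on the disc $|z-n|\le R$, the function $W$ has no zero and

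$$\Big|\frac{W'(z)}{W(z)}-\frac{W'(n)}{W(n)}\Big|\le\frac1R .$$

**Theorem 3.3.** *Assume (3.1), and let $f_1,\dots,f_k\in\mathcal E$ be linearly independent. For every $R\ge1$, all but at most $M^{19}R$ integers are $R$-regular for $W(f_1,\dots,f_k)$.*

**Remarks.** (1) The bounds do not involve $y_0$, the functionals, the inner product, $\|A\|$ or the conditioning of the Jordan basis. For positive spectra they do not involve the gaps between eigenvalues either. Nevertheless (3.2) bounds a forward error.

(2) Section 2 shows that the $\lambda_{\pi(j)}$ cannot be required to be the dominant eigenvalues.

(3) Inequality (3.4) does not extend to MMPE and TEA. If $A=\operatorname{diag}(\frac12,\frac14)$, $y_0=(1,1)^T$ and $Q=(\tau,1)$ with $\tau$ small, then $\|r(s_{n,1})\|/\|r(x_n)\|$ is close to $\frac13$ for as many $n$ as we please.

(4) We have not optimized the exponents, and they are too large for numerical use. The content of the theorems is their uniformity and their polynomial growth. Rounding errors are not considered.

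## 4. Examples showing the limits of the results

**Example 1.** The order $1/\varepsilon$ in Theorem 3.1 is sharp. Let $A$ be one Jordan block, and choose $Q$ with $Q(y_m)=m^{N-1}\lambda^m$. For $k=1$ the MMPE and TEA estimate is $\lambda(1+1/n)^{N-1}$. It violates (3.2) whenever $1\le n<(N-1)/\varepsilon$. The same holds for MPE with the inner product $\overline{Q(v)}Q(w)+\tau(v,w)$, if $\tau>0$ is small.

**Example 2.** Hypothesis (3.1) cannot be dropped. Let $N=2$, $\lambda_1\ne\lambda_2$, $|\lambda_1|=|\lambda_2|$ and $Q(y_m)=\lambda_1^m+2\lambda_2^m$. For every $n$, the ratio $Q(y_{n+1})/Q(y_n)$ is at distance at least $|\lambda_1-\lambda_2|/3$ from both eigenvalues.

**Example 3.** The zeros of the MPE polynomial are the Ritz values of $A$ on $A^n\mathcal X$, where $\mathcal X=\operatorname{span}(y_0,\dots,y_{k-1})$. It is essential that $\mathcal X$ comes from a single sequence.

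**Proposition 4.1.** *There is $c>0$ such that, for infinitely many $N$, some $N\times N$ matrix $A$ with positive eigenvalues and some subspace $\mathcal X$ have the following property. For at least $N^{c\log N}$ values of $n$, a Ritz value of $A$ on $A^n\mathcal X$ is not within relative distance $\frac12$ of any eigenvalue.*

**Proof.** We use a theorem of Carstensen [5]; see also [10], and [7] for related algebraic uses. For infinitely many $m$ there is a directed graph on $0,\dots,m$, with edges $i\to j$ only for $i<j$ and with edge costs $a_{ij}+b_{ij}t$, $b_{ij}\in\mathbb Z$, such that the cost $F(t)$ of the cheapest path from $0$ to $m$ has $m^{\Omega(\log m)}$ breakpoints. By scaling the $a_{ij}$ and translating $t$, we make the breakpoints positive, irrational and more than $1$ apart. The slopes of $F$ are integers, so $F(n+1)-F(n)$ is irrational whenever $n$ is the integer part of a breakpoint.

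Let $S(t)$ have rows $0,\dots,m-1$ and columns $1,\dots,m$. Its nonzero entries are $e^{-\beta(a_{ij}+b_{ij}t)}$ at the edges and $-1$ at the positions $(j,j)$. Its determinant is the sum of $e^{-\beta\cdot\text{cost}}$ over all paths. Hence $\log\det S(t)=-\beta F(t)+O(1)$ as $\beta\to\infty$.

Assign one coordinate to each of the $N\le m^2$ nonzero entries. Then $S(n)=YA^nX$, where $A$ is diagonal with entries in $e^{\beta\mathbb Z}$. Let $\mathcal X$ be the range of $X$, and use the inner product with matrix $Y^*Y+\tau I$; a similarity turns it into the standard one. As $\tau\to0$, the Ritz values tend to the eigenvalues of $S(n)^{-1}S(n+1)$.

For each $n$ above, the distance from $\log\det(S(n)^{-1}S(n+1))$ to $\beta\mathbb Z$ tends to infinity with $\beta$. If all Ritz values were within relative distance $\frac12$ of eigenvalues, the logarithm of the modulus of their product would be within $m\log2$ of $\beta\mathbb Z$. It remains to take $\beta$ large and then $\tau$ small. □

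## 5. Proofs of main results

The letter $C$ denotes absolute constants that do not depend on $C_0$. Since $C_0$ is chosen last, we may use inequalities such as $CNL\le M$ and $CN^2\log M\le M^3$. We write $B(t,r)$ for a closed disc and $E=e^D$ for the unit shift.

The first lemma is the classical consequence of Jensen's formula and the Borel–Carathéodory inequality. It follows from [20, Section 3.9, Lemma α], applied at a point of $B(0,h)$ where $|w|$ is largest.

**Lemma 5.1.** *Let $w\not\equiv0$ be entire, let $J\ge1$, and suppose that $\max_{B(0,16h)}|w|\le e^J\max_{B(0,h)}|w|$. Then $w$ has at most $CJ$ zeros in $B(0,4h)$, and*

$$\Big|\frac{w'(z)}{w(z)}\Big|\le\frac{CJ}{\min\{h,\operatorname{dist}(z,w^{-1}(0))\}},\qquad z\in B(0,2h).$$

*In particular, if $B(0,4h)$ contains no zero, then $|w|\ge e^{-CJ}\max_{B(0,h)}|w|$ on $B(0,2h)$.*

We also need the classical factorization of a difference operator. Put $W_0=1$ and $W_j=W(f_1,\dots,f_j)$, and suppose that these do not vanish identically. Then $\mathcal L_jf=W(f_1,\dots,f_j,f)/W_j$ is the unique monic difference operator of order $j$, with meromorphic coefficients, that annihilates $f_1,\dots,f_j$. Hence

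$$\mathcal L_j=(E-q_j)\mathcal L_{j-1},\qquad q_j(z)=\frac{W_j(z+1)W_{j-1}(z)}{W_j(z)W_{j-1}(z+1)}. \tag{5.1}$$

### 5.1. Proof of Theorem 3.3

We group the exponents into clusters and first estimate $W$ when each $f_i$ belongs to one cluster. We then show that, away from at most $N^3$ points, the translates of any subspace are almost of this form.

**Definition 5.1.** Order the $\mu_i$ by increasing real part, and call the numbers $\operatorname{Re}(\mu_{i+1}-\mu_i)$ *gaps*. Cutting the list at all gaps that reach a given positive threshold partitions it into *clusters* $c$. Accordingly $\mathcal E=\bigoplus_c\mathcal E_c$ and $f=\sum_cf_c$. Let $\nu_c$ be the first exponent of $c$. If $c$ consists of $\sigma_1,\dots,\sigma_p$, define, for $h>0$ and $f\in\mathcal E_c$,

$$\|f\|_h^2=\sum_{l=0}^{p-1}\big|h^l(D-\sigma_1)\cdots(D-\sigma_l)f(0)\big|^2. \tag{5.2}$$

Different $\mathcal E_c$ are declared orthogonal. The *partition of scale $h$* is the one with threshold $1/(Mh)$.

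In the coordinates appearing in (5.2), $D$ is bidiagonal, with diagonal $\sigma_1,\dots,\sigma_p$ and off-diagonal entries $1/h$. Also $|f(0)|\le\|f\|_h$ on $\mathcal E_c$. For the partition of scale $h$, (3.1) gives $|\sigma_l-\nu_c|\le NL/(Mh)\le1/h$, and so

$$\|D-\nu_c\|\le2/h\quad\text{on }\mathcal E_c. \tag{5.3}$$

In Lemmas 5.2–5.4 we take $h\ge M^{10}$ and use the partition of scale $h$. Put

$$d(c,c')=e^{\max(\operatorname{Re}\nu_c,\operatorname{Re}\nu_{c'})}\min\{1,\ |\operatorname{Re}(\nu_c-\nu_{c'})|+1/h\}.$$

For $\mathbf c=(c_1,\dots,c_k)$ define the normalizing function

$$\Theta_{\mathbf c}(z)=e^{(\nu_{c_1}+\dots+\nu_{c_k})z}\prod_{i<j}d(c_i,c_j).$$

**Lemma 5.2.** *If $f_i\in\mathcal E_{c_i}$ for $1\le i\le k$, then for all $z$*

$$|W(f_1,\dots,f_k)(z)|\le M^{N^2}e^{2N|z|/h}\,|\Theta_{\mathbf c}(z)|\prod_i\|f_i\|_h .$$

**Proof.** Let $E_i$ be the shift in the $i$th factor of $\mathcal E_{c_1}\otimes\dots\otimes\mathcal E_{c_k}$. By Vandermonde's identity, $W(z)$ is the value at the origin of

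$$\prod_{i<j}(E_j-E_i)\,\big(e^{zD}f_1\otimes\dots\otimes e^{zD}f_k\big).$$

By (5.3), on $\mathcal E_c$ we have $\|E-e^{\nu_c}\|\le3|e^{\nu_c}|/h$ and $\|e^{zD}\|\le|e^{\nu_cz}|e^{2|z|/h}$. Moreover $|e^\nu-e^{\nu'}|\le\max(|e^\nu|,|e^{\nu'}|)\min(2,|\nu-\nu'|)$. With (3.1) this gives $\|E_j-E_i\|\le8L\,d(c_i,c_j)$, and the lemma follows. □

**Lemma 5.3.** *If $f_i\in\mathcal E_{c_i}$, $1\le i\le k$, are orthonormal for $\|\cdot\|_h$, then*

$$\max_{B(0,h)}|W(f_1,\dots,f_k)/\Theta_{\mathbf c}|\ge e^{-M^3}.$$

**Proof.** Put $w_0=1$ and $w_j=W_j/\Theta_{(c_1,\dots,c_j)}$. We argue by induction on $k$. The inductive hypothesis is used only to find an interval on which $w_1,\dots,w_{k-1}$ vary slowly, so the losses do not compound.

*Step 1: the interval.* By the hypothesis and Lemma 5.2, Lemma 5.1 applies to $w_1,\dots,w_{k-1}$ with $J=2M^3$. Together these functions have at most $CNM^3\le M^4/10$ zeros in $B(0,4h)$. Hence $[0,h]$ contains an interval of length $h/M^4$ at distance at least $h/M^4$ from all their zeros. On it, $|w_j'/w_j|\le CM^7/h$.

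Put $\ell=\lfloor h/M^8\rfloor\ge M^2$. We obtain an interval $I=[t_0,t_0+2\ell]\subset[0,h]$ on which $|w_j'/w_j|\le1/(2\ell)$ for $j<k$. Thus each of these $|w_j|$ varies by at most a factor $e$ on $I$, and

$$\big|\log|q_j(t)|-\operatorname{Re}\nu_{c_j}\big|\le1/\ell\qquad(j<k;\ t,t+1\in I). \tag{5.4}$$

*Step 2: solving the recurrence.* Fix $j\le k$, and write $c=c_j$ and $\nu=\nu_c$. For a function $\varphi$ on consecutive points $t_0,t_0+1,\dots$ of $I$, let $|\varphi|_*=\max|\varphi(t)e^{-\nu t}|$. We claim that, for $i<j$, the equation $(E-q_i)u=\varphi$ has a solution, defined on one more point of $I$, with

$$|u|_*\le C|\varphi|_*/d(c_i,c). \tag{5.5}$$

Let $\delta=\operatorname{Re}(\nu_{c_i}-\nu)$. If $\delta\le0$, solve forwards from the value $0$ at the first point. If $\delta>0$, solve backwards from the value $0$ at the last point. In both cases (5.4) gives

$$|u|_*\le Ce^{-\max(\operatorname{Re}\nu,\operatorname{Re}\nu_{c_i})}\,|\varphi|_*\sum_{0\le l<2\ell}e^{-|\delta|l}.$$

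The sum is at most $\min(2h,1+1/|\delta|)$, which proves (5.5).

Apply (5.5) for $i=j-1,\dots,1$, starting from $\varphi=\mathcal L_{j-1}f_j=W_j/W_{j-1}$ on $t_0,\dots,t_0+\ell$. This gives $u$ with $\mathcal L_{j-1}u=\mathcal L_{j-1}f_j$ at these points and

$$|u|_*\le C^N\max_I|w_j/w_{j-1}|. \tag{5.6}$$

Since $W_{j-1}(t_0)\ne0$, the homogeneous solution $f_j-u$ is the restriction of some $v\in\operatorname{span}(f_1,\dots,f_{j-1})$. Put $F=e^{t_0(D-\nu)}(f_j-v)$. Orthonormality and (5.3) give

$$\|F_c\|_h\ge e^{-2},\qquad |F(l)e^{-\nu l}|\le|u|_*\quad(l=0,\dots,\ell). \tag{5.7}$$

*Step 3: recovering $F_c$ from the samples.* Let $p=\lfloor\ell/N\rfloor$, so that $h/M^9\le p\le h/M^8$. The operator $X=e^{p(D-\nu)}$ has eigenvalues $\xi_i=e^{p(\mu_i-\nu)}$. Those belonging to $c$ are within $2M^{-8}$ of $1$. For $\mu_i\in c$ and $\mu_{i'}\notin c$, the numbers $\log|\xi_i|$ and $\log|\xi_{i'}|$ differ by at least $M^{-10}$, and so $|\xi_i-\xi_{i'}|\ge2M^{-11}$.

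Let $U$ be the union of the discs $B(\xi_i,M^{-11})$ with $\mu_i\in c$. The $l$th coordinate of $F_c$ in (5.2) equals $(\Phi(X)F)(0)$, where

$$\Phi(\xi)=h^l\prod_{i\le l}(\nu+p^{-1}\log\xi-\sigma_i)\quad\text{near }U,$$

and $\Phi=0$ near the other eigenvalues. Put

$$\psi(\xi)=\prod_{\mu_i\notin c}\frac{\xi-\xi_i}{1+|\xi_i|}.$$

On $U$ we have $|\Phi|\le M^{9N}$ and $|\psi|\ge M^{-12N}$. By Cauchy's formula on $\partial U$, the divided differences of $\Phi/\psi$ at the nodes in $U$ are at most $M^{CN}$ in modulus.

The Hermite interpolant of $\Phi$ at all $N$ nodes is $\psi$ times the Newton interpolant of $\Phi/\psi$ at the nodes in $U$. It therefore has degree less than $N$ and coefficients of modulus at most $M^{CN}$. By (5.7), $|(X^lF)(0)|\le|u|_*$ for $l<N$. Hence $e^{-2}\le\|F_c\|_h\le M^{CN}|u|_*$.

Combining this with (5.6) and the slow variation of $w_{j-1}$, we get

$$\max_I|w_j|\ge M^{-CN}\max_I|w_{j-1}|,\qquad1\le j\le k.$$

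Thus $\max_I|w_k|\ge M^{-CN^2}\ge e^{-M^3}$. □

For $c\ne c'$, let $G(c,c')$ be the largest gap that is cut between them. Then

$$|\operatorname{Re}(\nu_c-\nu_{c'})|\le N\,G(c,c'). \tag{5.8}$$

The next proof uses invariant cones, as in the theory of exponential dichotomies.

**Lemma 5.4.** *For each $k$-dimensional subspace $V\subset\mathcal E$ there is a set $T_0$ of at most $N^3$ real numbers with the following property. Let $H=M^5h$, and let $t\in\mathbb R$ be at distance at least $H$ from $T_0$. Then there are a basis $\hat f_1,\dots,\hat f_k$ of $e^{tD}V$ and clusters $c_1,\dots,c_k$ such that the components $(\hat f_i)_{c_i}$ are orthonormal for $\|\cdot\|_h$, and*

$$\|(\hat f_i)_c\|_h\le e^{-G(c,c_i)H/4}\qquad(c\ne c_i). \tag{5.9}$$

*The number of $c_i$ equal to a given cluster stays constant when $(t,h)$ moves continuously under these conditions without changing the partition.*

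**Proof.** Let $g$ be a positive gap. Take the partition with threshold $g$ and the norm $\|\cdot\|_{4/g}$. A cut with gap $G\ge g$ splits $\mathcal E$ into a lower and an upper part, and we write $f=f_-+f_+$. The off-diagonal part of $D$ has norm at most $g/4$. Hence the logarithmic derivative of $\|e^{tD}f_+\|/\|e^{tD}f_-\|$ is at least $G-g/2\ge G/2$. Define

$$\varrho_j(t)=\max_{\substack{V'\subset V\\ \dim V'=j}}\ \min_{0\ne f\in V'}\frac{\|e^{tD}f_+\|}{\|e^{tD}f_-\|},\qquad1\le j\le k.$$

Then $\varrho_j(t)e^{-Gt/2}$ is nondecreasing. Either $\varrho_j\equiv0$, or $\varrho_j\equiv\infty$, or $\varrho_j$ takes the value $1$ exactly once. Let $T_0$ consist of these points, for all $g$, all cuts and all $j$.

Now let $t$ and $h$ be as in the statement. If there is only one cluster, any orthonormal basis will do. Otherwise the partition of scale $h$ is the one above, with $g$ its smallest cut gap, and $gH\ge M^4$. For each cut, every $\varrho_j(t)$ is at most $e^{-GH/2}$ or at least $e^{GH/2}$.

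Let $\Pi$ be the orthogonal projector onto $e^{tD}V$ for $\|\cdot\|_{4/g}$. The $\varrho_j(t)$ are the tangents of the principal angles between this subspace and the lower part. Hence the block of $\Pi$ across the cut has norm $\max_j\varrho_j/(1+\varrho_j^2)\le e^{-GH/2}$. It follows that

$$\|\Pi_{cc'}\|\le e^{-G(c,c')H/2}\qquad(c\ne c').$$

The block diagonal part $\Pi^0$ thus satisfies $\|\Pi-\Pi^0\|<1/4$. It has $k$ eigenvalues above $3/4$, and its other eigenvalues are below $1/4$. The spectral subspace of the former is a direct sum $V^0=\bigoplus_cV^0_c$. The dimensions of the $V_c^0$ are locally constant in $t$, which will give the last assertion.

Choose a $\|\cdot\|_h$-orthonormal basis $f_i\in V^0_{c_i}$ of $V^0$, and put $\hat f_i=\Pi(\Pi^0|_{V^0})^{-1}f_i$. These vectors form a basis of $e^{tD}V$, because $\Pi$ is injective on $V^0$. Also $(\hat f_i)_{c_i}=f_i$.

The quotient of the norms $\|\cdot\|_h$ and $\|\cdot\|_{4/g}$ lies between $1$ and $(gh/4)^N$, and $(gH)^{-1}\le gh/4\le gH$. Therefore

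$$\|(\hat f_i)_c\|_h\le2(gH)^Ne^{-G(c,c_i)H/2}\qquad(c\ne c_i).$$

Since $2(gH)^N\le e^{gH/4}$, this gives (5.9). □

**Proof of Theorem 3.3.** Let $V=\operatorname{span}(f_1,\dots,f_k)$ and $W=W(f_1,\dots,f_k)$. It suffices to count the exceptions in $[-n^*,n^*]$, with a bound independent of $n^*$. Put

$$T=T_0\cup\{\pm n^*\},\qquad H(t)=\operatorname{dist}(t,T),\qquad h(t)=H(t)/M^5.$$

Let $\mathcal S$ be the set of $t\in[-n^*,n^*]$ with $H(t)\ge M^{15}$. It is a union of at most $2N|T|\le M^4$ intervals, which we call *pieces*, on each of which $H$ is affine and the partition of scale $h(t)$ is constant.

*Step 1: local estimates.* Fix $t\in\mathcal S$ and apply Lemma 5.4. Up to a nonzero constant factor, $W(t+z)$ equals

$$\sum_{\mathbf c'}W\big((\hat f_1)_{c_1'},\dots,(\hat f_k)_{c_k'}\big)(z). \tag{5.10}$$

Let $w$ be this sum divided by $\Theta_{\mathbf c}$. Let $w^*$ be the part of $w$ in which $\mathbf c'$ is a rearrangement of $\mathbf c$.

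Put $\delta_i=|\operatorname{Re}(\nu_{c_i'}-\nu_{c_i})|$. Replacing $c_i$ by $c_i'$ multiplies each factor $d(c_i,\cdot)$ by at most $e^{\delta_i}(1+h\delta_i)\le e^{2h\delta_i}$. Hence, by (3.1) and (5.8), for $|z|\le16h$,

$$\Big|\frac{\Theta_{\mathbf c'}(z)}{\Theta_{\mathbf c}(z)}\Big|\le\prod_ie^{(2N+16L)h\delta_i}\le\prod_{i:\,c_i'\ne c_i}e^{G(c_i',c_i)H/8}.$$

Every cut gap satisfies $GH\ge M^4$, and (5.10) has at most $N^N$ terms. By Lemma 5.2 and (5.9), the moduli of the terms of $w$ with $\mathbf c'\ne\mathbf c$ therefore add up to at most $e^{-M^4/9}$ on $B(0,16h)$. Lemmas 5.2 and 5.3 apply to the remaining term. Consequently:

(a) both $w$ and $w^*$ have maximum modulus at least $\frac12e^{-M^3}$ on $B(0,h)$, and both satisfy Lemma 5.1 with $J=3M^3$;

(b) $|w-w^*|\le e^{-M^4/9}$ on $B(0,16h)$;

(c) $|w^*(z)|\le e^{M^3+2N|z|/h}$ for all $z$, because $\Theta_{\mathbf c'}=\Theta_{\mathbf c}$ for rearrangements.

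*Step 2: counting zeros.* Let $k_c$ be the number of $c_i$ equal to $c$. These numbers are constant on a piece. Introduce variables $X_c$, and let $W^*$ be the coefficient of $\prod_cX_c^{k_c}$ in

$$W\Big(\sum_cX_c(f_1)_c,\ \dots,\ \sum_cX_c(f_k)_c\Big).$$

A change of basis of $V$ multiplies $W^*$ by a nonzero constant. So, for every $t$ in the piece, $w^*(z)$ has the same zeros as $W^*(t+z)$, with one and the same entire function $W^*$.

Choose $t_1$ in the piece so that $H(t_1)$ is at least half the supremum of $H$ there. All discs $B(t,4h(t))$ of the piece lie in $B(t_1,4H(t_1))$. Use (a) and (c) at $t_1$, and apply Lemma 5.1 with radius $H(t_1)$ in place of $h$. It shows that $W^*$ has at most $CNM^5\le M^6$ zeros in that disc.

If $B(t,4h(t))$ contains none of these zeros, then $|w^*|\ge e^{-CM^3}$ on $B(0,2h)$ by Lemma 5.1. By (b), $W$ then has no zero in $B(t,2h(t))$.

Next fix one zero $\zeta$ of $W^*$, and consider those $t$ in the piece with $|t-\zeta|\le4h(t)$. Since $h$ has slope $\pm M^{-5}$, it varies by at most a factor $1.1$ among them. Their discs $B(t,2h(t))$ are therefore covered by at most $C$ of their discs $B(t,4h(t))$. By (a), each of the latter contains at most $CM^3$ zeros of $W$.

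Summing over $\zeta$ and over the pieces, the set $Z$ of zeros of $W$ in $\bigcup_{t\in\mathcal S}B(t,2h(t))$ has at most $CM^{13}\le M^{14}$ elements.

*Step 3: conclusion.* Suppose that $n\in[-n^*,n^*]$ satisfies $\operatorname{dist}(n,T)\ge M^{15}R$ and $\operatorname{dist}(n,Z)\ge M^4R$. Then $h(n)\ge M^{10}R$, and every zero of $W$ is at distance at least $M^4R$ from $n$. By (a) and Lemma 5.1, $|w'/w|\le1/(2R)$ on $B(0,R)$. Since $\Theta_{\mathbf c}'/\Theta_{\mathbf c}$ is constant, $n$ is $R$-regular. The number of excluded integers is at most $3M^{15}R|T|+3M^4R|Z|\le M^{19}R$. □

### 5.2. The polynomials of MMPE and TEA

Fix $0<\delta\le\frac18$ and $0<\eta\le\frac14$. Put $R=M^3/(\delta\eta)$ and $\theta=M/R$. For nonzero numbers $\alpha_1,\dots,\alpha_N$, write

$$\omega_k(\lambda)=\prod_{j\le k}(\lambda-\alpha_j),\qquad\Omega=\mathbb C\setminus\bigcup_{j=1}^NB(\alpha_j,\delta|\alpha_j|).$$

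We shall show that, for all but $M^{23}/(\delta\eta)$ indices $n$, the $\alpha_j$ can be chosen so that

$$|P^{(n,k)}(\lambda)/\omega_k(\lambda)-1|\le\eta\qquad(\lambda\in\Omega,\ 1\le k\le N). \tag{5.11}$$

Complete the independent functionals of the method to a basis $Q_1,\dots,Q_N$ of the dual space. Define $A^z$ by means of the logarithms $\mu_i$. The functions $f_i(z)=Q_i(A^zy_0)$ form a basis of $\mathcal E$. By Theorem 3.3, all but $NM^{19}R$ indices $n$ are $R$-regular for all of $W_1,\dots,W_N$.

For such an $n$ we have $W_k(n)\ne0$, so $P^{(n,k)}$ exists. Its coefficients are those of $\mathcal L_k$ at $z=n$. Put $a_j=W_j'(n)/W_j(n)$ and $\alpha_j=e^{a_j-a_{j-1}}$. By (5.1), on $B(n,R/2)$ the quotient $q_j/\alpha_j$ is the exponential of a number of modulus at most $2/R$. The following lemma therefore applies.

**Lemma 5.5.** *Let $n$ be $R$-regular for $W_1,\dots,W_N$. If $\alpha_1,\dots,\alpha_N$ are any nonzero numbers with $|q_j-\alpha_j|\le\theta|\alpha_j|$ on $B(n,R/2)$, then (5.11) holds.*

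**Proof.** Fix $\lambda\in\Omega$. Let $p_j(z)$ be obtained by writing $\mathcal L_j$ with its coefficients on the left and replacing $E$ by $\lambda$. Then $p_j(z)=\lambda p_{j-1}(z+1)-q_j(z)p_{j-1}(z)$. The functions $e_j=p_j/\omega_j(\lambda)-1$ satisfy $e_0=0$ and

$$e_j(z)=e_{j-1}(z)+\frac{\lambda\big(e_{j-1}(z+1)-e_{j-1}(z)\big)+(\alpha_j-q_j(z))(1+e_{j-1}(z))}{\lambda-\alpha_j}.$$

Let $m_j$ be the maximum of $|e_j|$ on $B(n,(N-j)R/(2N))$. On this disc, Cauchy's estimate bounds the difference in the numerator by $4Nm_{j-1}/R$. Also $|\lambda|/|\lambda-\alpha_j|\le2/\delta$. Hence

$$m_j\le(1+9N\theta/\delta)\,m_{j-1}+\theta/\delta.$$

Since $\theta/\delta=\eta/M^2$, we get $m_j\le3N\theta/\delta\le\eta$. □

### 5.3. The polynomials of MPE

Let $\phi_0,\dots,\phi_{N-1}$ be the orthonormal polynomials, with positive leading coefficients, for the inner product $(p(A)y_n,q(A)y_n)$. For $k<N$ the MPE polynomial is $\kappa_k\phi_k$, where $\kappa_k$ is its norm. We prove that, for all but $M^{23}/(\delta\eta)$ indices $n$, (5.11) holds for MPE together with

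$$b_k(\lambda):=\Big(\sum_{j<k}|\phi_j(\lambda)|^2\Big)^{1/2}\le2\eta\,|\phi_k(\lambda)|\qquad(\lambda\in\Omega,\ 1\le k<N). \tag{5.12}$$

The device, familiar from randomized least squares, is that MPE is the centre of symmetry of MMPE with Gaussian functionals. The randomness occurs only in the proof.

Let $Q_1,\dots,Q_N$ be independent standard complex Gaussian functionals. They form a basis almost surely. By Section 5.2 and Fubini's theorem, all but $10NM^{19}R\le M^{23}/(\delta\eta)$ indices $n$ are $R$-regular for all the $W_j$ with probability at least $9/10$. Fix such an $n$.

For fixed $z$, the variable $|W_j(n+z)|$ is a deterministic multiple of $|\det\Gamma|$, where $\Gamma$ is a standard complex Gaussian matrix of order $j$. Now $|\det\Gamma|^2$ is a product of independent gamma variables with shapes $1,\dots,j$. Hence $\log|W_j(n+z)|$ has variance at most $N$.

By Chebyshev's inequality, with probability at least $11/12$ all these logarithms, for $j\le N$ and $z\in\{0,R,\mathrm iR\}$, are within $6N$ of their means. Let $\mathcal G$ be the event that this holds and that $n$ is regular. Its probability exceeds $4/5$.

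On $\mathcal G$, for $z=R$ and $z=\mathrm iR$, the number $\log|W_j(n+z)/W_j(n)|$ is within $1$ of $\operatorname{Re}(a_jz)$. So the values of $a_j$ for any two outcomes in $\mathcal G$ differ by at most $CN/R$. Define the $\alpha_j$ from one fixed outcome in $\mathcal G$. Then Lemma 5.5 applies, with these same $\alpha_j$, to every outcome in $\mathcal G$.

For $k=N$, both MPE and MMPE give the characteristic polynomial of $A$, so (5.11) follows. Let $k<N$. The matrix with entries $Q_i(\phi_j(A)y_n)$, $1\le i\le k$, $0\le j\le k$, is standard Gaussian, and its kernel is a uniformly distributed line. Hence, for fixed $\lambda\in\Omega$, the value of the MMPE polynomial is distributed as

$$\kappa_k\phi_k(\lambda)+\kappa_kb_k(\lambda)\,\xi,$$

where $\xi$ is a quotient of two independent standard complex Gaussians. Its density is $\pi^{-1}(1+|\xi|^2)^{-2}$.

With probability above $4/5$ this value lies in the disc $B(\omega_k(\lambda),\eta|\omega_k(\lambda)|)$. Since $\xi$ is symmetric and the disc is convex, $\kappa_k\phi_k(\lambda)$ lies in the disc. This is (5.11) for MPE.

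Finally, $\xi$ falls in any disc of radius $r$ with probability at most $r^2$. Hence

$$\kappa_kb_k(\lambda)\le\sqrt{5/4}\;\eta\,|\omega_k(\lambda)|\le2\eta\,\kappa_k|\phi_k(\lambda)|,$$

which is (5.12).

### 5.4. RRE and completion of the proofs

**Proof of Theorem 3.1.** Take $\delta=\varepsilon/(8N)$ and $\eta=\frac14$. There are then at most $M^{24}/\varepsilon$ exceptional indices.

By (5.11), no convex combination of $\omega_k$ and $P^{(n,k)}$ vanishes in $\Omega$. The two polynomials therefore have equally many zeros in each component of $\mathbb C\setminus\Omega$. For $k=N$ this yields a permutation $\pi$ with $\lambda_{\pi(j)}$ in the component of $\alpha_j$. For general $k$ it yields a numbering with $\zeta_j$ in that component.

A component is a connected union of at most $N$ of the discs. So the quotient of two of its points is $e^w$ with $|w|\le4N\delta=\varepsilon/2$. This proves (3.2) for MMPE, TEA and MPE. It also shows that $1\in\Omega$ if $\varepsilon<\varepsilon_0$.

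For RRE we use the indices and the $\alpha_j$ of MPE. For $k=N$ the polynomial is again the characteristic polynomial, because $A-I$ is nonsingular. For $k<N$, the RRE equations say that $P$ is orthogonal to all polynomials of degree at most $k$ that vanish at $1$. Their solutions are the multiples of

$$K(\lambda)=\sum_{j\le k}\overline{\phi_j(1)}\,\phi_j(\lambda).$$

This polynomial has degree $k$, since $\phi_k(1)\ne0$. By (5.11), (5.12) and the Cauchy–Schwarz inequality,

$$\Big|\frac{\kappa_kK(\lambda)}{\overline{\phi_k(1)}\,\omega_k(\lambda)}-1\Big|\le(1+\eta)(1+4\eta^2)-1<1\qquad(\lambda\in\Omega).$$

The preceding count of zeros therefore applies to $K$. □

**Proof of Theorem 3.2.** Repeat this argument with $\delta=\varepsilon_0/(32N^2)$ and $\eta=\varepsilon/4$. There are at most $M^{25}/(\varepsilon\varepsilon_0)$ exceptions, and (3.2) holds with $\varepsilon_0/(4N)$ in place of $\varepsilon$. Thus $P^{(n,k)}(1)\ne0$, and by (1.1)

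$$\sum_i|\gamma_i^{(n,k)}|\le\prod_{j\le k}\frac{1+|\zeta_j|}{|1-\zeta_j|}\le\Big(\frac{4N+1}{4N-1}\Big)^N\prod_{j\le k}\frac{1+|\lambda_{\pi(j)}|}{|1-\lambda_{\pi(j)}|}.$$

This gives (3.3).

The MPE residual vanishes for $k=N$ and has norm $1/|\phi_k(1)|$ for $k<N$. By (5.12), $|\phi_{k-1}(1)|\le\varepsilon|\phi_k(1)|$, while $\phi_0=1/\|y_n\|$. This proves (3.4) for MPE. RRE minimizes the residual among all combinations $\sum_i\gamma_ix_{n+i}$ with $\sum_i\gamma_i=1$, so (3.4) holds for it too. □

## 6. Extensions to the QR algorithm, general spectra and Wronskians

**Theorem 6.1.** *Let $A$ be a nonsingular unreduced upper Hessenberg matrix of order $N$ that satisfies (3.1). Let $\rho$ be its spectral radius, let $A_n$ be its unshifted QR iterates, and let $0<\varepsilon\le1$. For all but $M^{25}/\varepsilon$ indices $n$ there is a permutation $\pi$ with*

$$|(A_n)_{kk}-\lambda_{\pi(k)}|\le\varepsilon\rho\quad(k\le N),\qquad|(A_n)_{k+1,k}|\le\varepsilon\rho\quad(k<N). \tag{6.1}$$

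**Proof.** Take for $y_0$ the first coordinate vector. Up to unimodular factors in the basis, $A_n$ is the matrix of $A$ in the basis $\phi_j(A)y_n$. Its leading block of order $k$ has the MPE polynomial as characteristic polynomial, and $|(A_n)_{k+1,k}|=\kappa_k/\kappa_{k-1}$.

Apply Theorem 3.1 with $\varepsilon/(2N)$, and subtract the traces of consecutive leading blocks. This gives the first inequality.

For the second, take $\delta=1/(16N)$ and $\eta=\varepsilon/12$ in Section 5.3. By the argument of Section 5.4, $\mathbb C\setminus\Omega$ lies in $B(0,\frac32\rho)$. At $\lambda=2\rho$, (5.11) and (5.12) give

$$\frac{\kappa_k}{\kappa_{k-1}}=\Big|\frac{\kappa_k\phi_k(\lambda)}{\kappa_{k-1}\phi_{k-1}(\lambda)}\Big|\,\Big|\frac{\phi_{k-1}(\lambda)}{\phi_k(\lambda)}\Big|\le\frac53\cdot\frac72\rho\cdot2\eta\le\varepsilon\rho .$$

The two exceptional sets together have at most $M^{25}/\varepsilon$ elements. □

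Hypothesis (3.1) excludes nonreal conjugate pairs. One constant complex shift removes this restriction.

**Theorem 6.2.** *Let $A$ be any complex matrix of order $N$ with spectral radius at most $\rho$, where $\rho>0$, and let $0<p<1$. Choose $\sigma$ uniformly on the circle $|\sigma|=10\rho$. With probability at least $1-p$, the matrix $A-\sigma I$ satisfies (3.1) with $L=N^2/p$.*

**Proof.** Take $\mu_i=\log(-\sigma)+\log(1-\lambda_i/\sigma)$, with the principal branch in the second term. For $\lambda_i\ne\lambda_j$ and $w=1/\sigma$,

$$\mu_i-\mu_j=(\lambda_j-\lambda_i)\,w\,g(w),\qquad g(w)=\int_0^1\frac{dt}{1-w(t\lambda_i+(1-t)\lambda_j)}.$$

Here $|g-1|\le1/9$ and $|wg'/g|\le1/7$. As $\sigma$ goes once around its circle, $\arg(\mu_i-\mu_j)$ therefore makes one monotone turn, at an angular speed at least $6/7$ of that of $\sigma$. So the pair violates (3.1) with probability at most $2/L$. There are fewer than $N^2/2$ pairs. □

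In particular, for *every* unreduced Hessenberg matrix, the QR iteration with this fixed shift satisfies (6.1) at all but $11(C_0N^3/p)^{25}/\varepsilon$ steps, with probability at least $1-p$. If $1$ is not an eigenvalue of $A$, Theorem 3.2 applies in the same way to the relaxed iteration $x_{m+1}=x_m+r(x_m)/(1-\sigma)$, with $\varepsilon_0$ computed for its matrix $(A-\sigma I)/(1-\sigma)$.

Our last result concerns the Grassmann convexity conjecture of B. and M. Shapiro. It predicts at most $k(N-k)$ zeros for the Wronskian of $k$ independent solutions of a disconjugate equation of order $N$. Saldanha, Shapiro and Shapiro proved it for $k=2$ [13] and gave a general bound that is exponential in $k$ [14]. For constant coefficients, Descartes' rule gives $\binom Nk-1$. We do not prove the conjecture, but for constant coefficients we obtain a polynomial bound.

**Theorem 6.3.** *Consider a homogeneous linear differential equation of order $N$ with constant coefficients and real characteristic roots. The Wronskian of any $k$ linearly independent solutions has at most $(C_0N)^{19}$ distinct real zeros.*

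**Proof.** Let $W_\tau$ be the determinant of Theorem 3.3 for the functions $f_i(\tau z)$, $\tau>0$. Here $L=1$. As $\tau\to0$, the functions $\tau^{-k(k-1)/2}W_\tau(t/\tau)$ tend to the Wronskian, locally uniformly in $\mathbb C$.

Suppose that the Wronskian has real zeros $t_1,\dots,t_p$ at mutual distances greater than $2\delta$, and put $R=\delta/\tau$. By Hurwitz's theorem, for small $\tau$ the function $W_\tau$ has a zero within $R/4$ of each $t_l/\tau$. No integer within $3R/4$ of $t_l/\tau$ is then $R$-regular. This gives at least $pR$ exceptions, and so $p\le M^{19}$. □
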